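\documentclass[10pt,journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\JF}{\mathbf{J}_{\mathbf{F}}}
\newcommand{\YL}{\mathbf{Y}_{LL}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NPQ}{\mathcal{N}^{PQ}}
\newcommand{\Su}{\mathcal{S}^{\mathrm{uncertain}}}
\newcommand{\vin}{\mathbf{v}^{\mathrm{initial}}}

\title{{\huge A Direct Proof of Correctness for an Admissibility Test of Uncertain Power Injections in Microgrids}}
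\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the admissibility test of Wang, Stai and Le Boudec for grids with one slack bus and $N$ $PQ$ buses. A set of power injections is admissible for an initial voltage if every continuous voltage trajectory that starts there, and whose injections stay in the set, remains secured and has a non-singular load-flow Jacobian. The original proof that the test is correct passes through the uniqueness, existence and continuity of load-flow solutions. We replace this chain by one application of the intermediate value theorem to the smallest constraint margin. The new proof gives the full theorem and uses none of its convexity, connectedness or compactness hypotheses. Under the original hypotheses, we also recover the intermediate conclusions by separate short arguments, without the inverse function theorem. Last, we show that $4N$ of the $4N^2$ non-singularity checks in the associated method suffice. The method runs in polynomial time in the original cost model, which fixes the relaxation order, limits the parameter search, and counts convex feasibility checks as polynomial-time operations.
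\end{abstract}

\section*{Nomenclature}
\begin{small}
\noindent
\begin{tabular}{ll}
$\NPQ=\{1,...,N\}$ & Indexes of the $PQ$ buses\\
$\cE$ & Ordered pairs of adjacent buses\\
$\bv$, $\mathbf{i}$, $\bs$ & Nodal voltages, currents, injections\\
$\mathbf{w}$ & Nodal voltages at zero load\\
$i_{jk}$ & Current in branch $jk\in\cE$\\
$\YL$ & $PQ$ block of the admittance matrix\\
$r_m$ & $\ell_1$ norm of row $m$ of $\YL^{-1}$\\
$\bF$, $\JF$ & Load-flow map and its real Jacobian\\
$f_1,...,f_L$ & Constraint functions\\
$g$ & Their pointwise minimum\\
$\mathrm{cl}(\cV)$, $\partial\cV$ & Closure and boundary of a set $\cV$\\
$\vin$, $\Su$ & Initial state and uncertainty set\\
$\bar{\cdot}$ & Complex conjugate
\end{tabular}
\end{small}

\section{Introduction}
\subsection{Background}
A microgrid controller acts on power injections, whereas the limits that it must respect concern voltages and currents. Moreover, with volatile sources and loads, it knows only a set $\Su$ in which the injections will lie. The admissibility problem asks whether this knowledge is enough to keep a continuously varying electrical state within the limits and away from singularities of the load-flow Jacobian.

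In \cite{WSL}, Wang, Stai and Le Boudec give a two-step framework for this problem. It first builds a secured and non-singular voltage set $\cV=\{\bv:f_1(\bv)>0,...,f_L(\bv)>0\}$ and requires that it contain the initial state. It then checks that no state with injections in $\Su$ has all $f_\ell\geq0$ and some $f_\ell=0$. Their main theorem \cite[Theorem 4]{WSL} states that a positive answer of the framework is always right. Its proof has four parts:
\begin{itemize}
\item Load-flow solutions in $\cV$ are unique, by convexity of a larger set and a property of quadratic maps;
\item The check excludes load-flow solutions on $\partial\cV$;
\item Load-flow solutions in $\cV$ exist, by compactness, connectedness and the inverse function theorem;
\item These facts confine trajectories to $\cV$, by a lemma from the theory of $\cV$-control \cite[Lemma 2]{Vcontrol}.
\end{itemize}

However, admissibility concerns voltage trajectories that are already given, so no load-flow equation has to be solved. Along such a trajectory, the number $\min_\ell f_\ell$ starts positive and varies continuously, and the check says precisely that it is never zero. It therefore stays positive. This is the whole proof.

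The principle just used is the standard continuity argument, and related reasoning appears in the load-flow literature. The closest earlier work besides \cite{WSL} is by Dvijotham and Turitsyn \cite[Theorem III.1]{DT}. They use the same kind of check to prove that secured solutions exist over a convex injection set, and they explain it by a solution curve that cannot reach the constraint boundary. A similar picture is offered informally in \cite{WSL} to motivate the existence theorem there. In \cite{DKLR}, the exclusion of boundary solutions is combined with degree theory, again to obtain existence. What we add is the observation that the check yields admissibility directly.\footnote{Our comparison is with the arXiv text of \cite{WSL}. Its authors later treated quadratic algebraic systems in \cite{WSL2}. We have not had access to that text, and the comparison does not cover it.}

\subsection{Main Contributions}
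Theorems \ref{thm:unique}--\ref{thm:method} and Proposition \ref{prop:ns} are numbered like their counterparts in \cite{WSL}. The contributions are the following.

1) In Section \ref{sec:frame}, we establish the correctness of the framework (Theorem \ref{thm:main}) under fewer hypotheses than in \cite{WSL}. The complete proof is the first part of the Appendix, and it depends only on the intermediate value theorem.

2) So that the shorter route loses nothing, we prove separately the facts that the original proof obtains along the way. None of them is used for Theorem \ref{thm:main}.
\begin{itemize}
\item Uniqueness (Theorem \ref{thm:unique}) follows from the known midpoint identity, as in \cite{WSL}.
\item Existence (Theorem \ref{thm:exist}) follows from a ratio of two distances that takes only the values $0$ and $1$.
\item Continuity of the solution (Corollary \ref{cor:lift}) follows from compactness.
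\end{itemize}

3) In Section \ref{sec:method}, we justify the concrete method of \cite{WSL} without importing a singularity criterion. The argument needs only $4N$ of its $4N^2$ non-singularity checks (Proposition \ref{prop:ns}). We also verify the complexity bound in the cost model of \cite{WSL} (Theorem \ref{thm:method}).

\section{Grid Model and Theoretical Foundations}
\subsection{Grid Model}
We keep the phasor model and notation of \cite{WSL}. Bus $0$ is the slack bus and has a fixed voltage $v_0$. The state is the vector $\bv\in\mathbb{C}^N$ of voltages at the $PQ$ buses. For an invertible matrix $\YL$ and constants $\mathbf{w}$, $a_{jk}$, $\mathbf{c}_{jk}$ determined by the grid, the currents and injections are
\begin{align}
\mathbf{i}&=\YL(\bv-\mathbf{w}),\qquad i_{jk}=a_{jk}v_0+\mathbf{c}_{jk}^T\bv,\\
\bs&=\bF(\bv)\triangleq\mathrm{diag}(\bv)\,\overline{\mathbf{i}}.
\end{align}
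We identify $\mathbb{C}^N$ with $\mathbb{R}^{2N}$. The Jacobian is then the real-linear map
\begin{equation}\label{eqn:J}
\JF(\bv)\bh=\mathrm{diag}(\overline{\mathbf{i}})\,\bh+\mathrm{diag}(\bv)\,\overline{\YL\bh}.
\end{equation}
For given positive bounds, the security constraints are
\begin{align}
|v_j|^2-(V_j^{\min})^2&>0,\quad j\in\NPQ,\label{eqn:s1}\\
(V_j^{\max})^2-|v_j|^2&>0,\quad j\in\NPQ,\label{eqn:s2}\\
(I_{jk}^{\max})^2-|i_{jk}|^2&>0,\quad jk\in\cE.\label{eqn:s3}
\end{align}

\subsection{$\cV$-Control}
The following terms come from \cite{Vcontrol}.
\begin{defn}
A state $\bv$ is \textit{secured} if it satisfies \eqref{eqn:s1}--\eqref{eqn:s3}, and \textit{non-singular} if $\JF(\bv)$ is invertible. A voltage set has either property when all its elements do. In addition,
\begin{itemize}
\item A voltage set is a \textit{domain of uniqueness} if $\bF$ is injective on it;
\item An injection set $\cS$ is a \textit{domain of $\cV$-control} if every continuous path $\bv:[0,1]\to\bF^{-1}(\cS)$ with $\bv(0)\in\cV$ lies entirely in $\cV$.
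\end{itemize}
\end{defn}

The next criterion takes the place of \cite[Lemma 2]{Vcontrol}. All proofs are collected in the Appendix.

\begin{thm}\label{thm:control}
Let $f_1,...,f_L:\mathbb{C}^N\to\mathbb{R}$ be continuous, and put
\begin{equation}\label{eqn:g}
g(\bv)\triangleq\min_{1\leq\ell\leq L}f_\ell(\bv),\qquad \cV\triangleq\{\bv:g(\bv)>0\}.
\end{equation}
Let $\cS$ be any injection set. If no $\bv$ satisfies both $g(\bv)=0$ and $\bF(\bv)\in\cS$, then $\cS$ is a domain of $\cV$-control.
\end{thm}

\subsection{Uniqueness and Existence}
The two theorems below are due to \cite{WSL}. In this paper, they serve only for Corollary \ref{cor:lift}.

\begin{thm}\label{thm:unique}
Every convex and non-singular voltage set is a domain of uniqueness.
\end{thm}

\begin{thm}\label{thm:exist}
Suppose that a voltage set $\cV$ and an injection set $\cS$ satisfy the following:
\begin{enumerate}
\item $\cV$ is open, bounded and non-singular;
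\item $\cS$ is connected;
\item $\cS$ meets $\bF(\cV)$;
\item $\cS$ does not meet $\bF(\partial\cV)$.
\end{enumerate}
Then $\cS\subseteq\bF(\cV)$.
\end{thm}

\begin{rem}
The midpoint property behind Theorem \ref{thm:unique} is classical; see \cite{MHH}. For Theorem \ref{thm:exist}, we minimize the residual $\|\bF(\bv)-\bs\|_2$. This device is borrowed from a textbook proof of the inverse function theorem \cite{Spivak}, but that theorem itself is not invoked.
\end{rem}

\section{The Admissibility Problem and the Solution Framework}
\subsection{Problem Formulation}
As in \cite{WSL}, an instance consists of $\vin$ and $\Su$ such that
\begin{enumerate}[label=(I\arabic*)]
\item $\vin$ is secured and non-singular;
\item $\Su$ is compact and contains $\bF(\vin)$.
\end{enumerate}

\begin{defn}\label{defn:adm}
$\Su$ is \textit{admissible} for $\vin$ if the following holds. Whenever $\bv:[0,1]\to\mathbb{C}^N$ is continuous, $\bv(0)=\vin$, and $\bF(\bv(t))\in\Su$ for all $t$, the state $\bv(t)$ is secured and non-singular for all $t$.
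\end{defn}

The definition also makes sense for a non-compact set.

\noindent\textbf{Admissibility Problem:} For a given instance, determine whether the property in Definition \ref{defn:adm} holds.

\subsection{Solution Framework}\label{sec:frame}
We restate the sufficient test of \cite{WSL}, with labels added to its three checks.

\noindent\rule[0.5ex]{\linewidth}{1.5pt}
\textbf{Framework}

\noindent\textbf{(Step 1)} Choose continuous functions $f_1,...,f_{\tilde L}$ for which
\[
\tilde{\cV}\triangleq\{\bv:f_\ell(\bv)>0,~\ell=1,...,\tilde L\}
\]
is non-singular and convex. Let $f_{\tilde L+1},...,f_L$ be the left-hand sides of \eqref{eqn:s1}--\eqref{eqn:s3}. Let $\cV$ be the set where all of $f_1,...,f_L$ are positive.

\noindent\textbf{(Step 2)} Check that
\begin{enumerate}[label=(T\arabic*)]
\item $\vin\in\cV$;
\item $\Su$ is connected;
\item For each $\ell\in\{1,...,L\}$, the system below is infeasible.\footnote{In \cite{WSL}, P0 and the problem P1 of Section \ref{sec:method} carry a linear objective. It has no effect on feasibility, so we omit it.}
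\begin{align*}
\mathbf{[P0}(\ell)\mathbf{]}\quad&f_\ell(\bv)=0,\quad f_{\ell'}(\bv)\geq0~~\forall\ell'\neq\ell,\\
&\bF(\bv)\in\Su.
\end{align*}
\end{enumerate}
Answer ``admissible'' if (T1)--(T3) hold, and ``unsure'' if not.

\noindent\rule[0.5ex]{\linewidth}{1.5pt}

\begin{thm}[Main theorem]\label{thm:main}
If the framework answers ``admissible'', then $\Su$ is a domain of $\cV$-control and is admissible for $\vin$. In fact, (T1) and (T3) alone give both conclusions, even if $\tilde{\cV}$ is not convex and $\Su$ is not compact.
\end{thm}

The hypotheses that Theorem \ref{thm:main} leaves unused have another role. They guarantee that every continuous variation of the injections is realized by exactly one voltage trajectory.

\begin{cor}\label{cor:lift}
Assume (I1), (I2) and (T1)--(T3), with $\tilde{\cV}$ non-singular and convex as in Step 1. Then
\begin{enumerate}
\item Each $\bs\in\Su$ has exactly one load-flow solution $\bG(\bs)$ in $\cV$, and $\bG$ is continuous;
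\item Each continuous path in $\Su$ starting at $\bF(\vin)$ is the image under $\bF$ of exactly one continuous voltage path starting at $\vin$.
\end{enumerate}
\end{cor}

\begin{rem}
The proof of Theorem \ref{thm:main} never uses the formula for $\bF$. Hence it also covers the multi-phase version of the framework in \cite{WSL}, with $\mathbb{C}^{3N}$ in place of $\mathbb{C}^N$.
\end{rem}

\section{The Polynomial-Time Method}\label{sec:method}
The method of \cite{WSL} carries out both steps of the framework by convex feasibility checks. We now justify it.

\subsection{Step 1 of the Method}
Fix $\beta\in(0,1]$ and positive reference currents $\hat I_j$. For $\lambda>0$, the set $\tilde{\cV}$ is defined by the positivity of the concave quadratics
\begin{equation}\label{eqn:aux}
(\beta I_{jk}^{\max})^2-|i_{jk}|^2,\qquad(\lambda\hat I_j)^2-|i_j|^2,
\end{equation}
where $jk\in\cE$ and $j\in\NPQ$. Put $r_m\triangleq\sum_{n=1}^N|(\YL^{-1})_{m,n}|$. For $m,n\in\NPQ$ and $\psi,\phi\in\{1,-1\}$, consider the second-order cone system
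\begin{align*}
&\mathbf{[P1}(m,n,\psi,\phi)\mathbf{]}\\
&\qquad\text{all functions in \eqref{eqn:aux} are non-negative},\\
&\qquad\psi\,\mathrm{Re}(i_n)\geq0,\quad\phi\,\mathrm{Im}(i_n)\geq0,\\
&\qquad r_m\big(\psi\,\mathrm{Re}(i_n)+\phi\,\mathrm{Im}(i_n)\big)\geq|v_m|.
\end{align*}
In \cite{WSL}, the non-singularity of $\tilde{\cV}$ is deduced from the infeasibility of all $4N^2$ systems, through a diagonal-dominance criterion of Wang, Cui and Wang \cite{WCW}. Applying the same dominance idea directly to \eqref{eqn:J} shows that the systems with $m=n$ are enough.

\begin{prop}\label{prop:ns}
A state is non-singular if
\begin{equation}\label{eqn:dom}
r_m|i_m|<|v_m|,\quad\forall m\in\NPQ.
\end{equation}
Consequently, $\tilde{\cV}$ is non-singular if P1$(m,m,\psi,\phi)$ is infeasible for all $m\in\NPQ$ and $\psi,\phi\in\{1,-1\}$.
\end{prop}

\noindent\rule[0.5ex]{\linewidth}{1.5pt}
\textbf{Method (Step 1)}
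\begin{enumerate}[label=(1-\alph*)]
\item Try at most $T$ increasing values of $\lambda$, and stop as soon as some system P1 is feasible.
\item Keep the last value for which all were infeasible, and form $\cV$ from \eqref{eqn:aux} and \eqref{eqn:s1}--\eqref{eqn:s3}. If there is no such value, answer ``unsure''.
\end{enumerate}
\noindent\rule[0.5ex]{\linewidth}{1.5pt}

\subsection{Step 2 of the Method}
\begin{assu}\label{assu:S}
$\Su$ is a product, over the $PQ$ buses, of convex polygons or single points.
\end{assu}

Let $Q$ be the number of linear inequalities that describe $\Su$. If an equality is written as two inequalities, P0$(\ell)$ consists of $L+Q+1$ inequalities $p(\mathbf{x})\geq0$ of degree at most two in $\mathbf{x}=(\mathrm{Re}(\bv),\mathrm{Im}(\bv))$.

Its sparse relaxation of order $\omega\geq1$ \cite{Lasserre,Waki} is built from at most $2N$ groups $\mathcal{C}$ of variables, chosen so that the variables of each $p$ lie in one group $\mathcal{C}(p)$. (The groups are the maximal cliques of a chordal graph on the variables.) Let $\mathbf{z}_{\mathcal{C},k}$ be the vector of monomials of degree at most $k$ in the variables of $\mathcal{C}$. For every group $\mathcal{C}$ and every constraint $p$, form the matrices
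\begin{equation}\label{eqn:blocks}
\mathbf{z}_{\mathcal{C},\omega}\,\mathbf{z}_{\mathcal{C},\omega}^T,\qquad p\;\mathbf{z}_{\mathcal{C}(p),k}\,\mathbf{z}_{\mathcal{C}(p),k}^T,
\end{equation}
where $k=\omega-\lceil\deg(p)/2\rceil$. The relaxation replaces each monomial $\mathbf{x}^{\boldsymbol\alpha}$ by an unknown $y_{\boldsymbol\alpha}$, sets $y_{\mathbf 0}=1$, and requires these matrices to be positive semi-definite.

\noindent\rule[0.5ex]{\linewidth}{1.5pt}
\textbf{Method (Step 2)}
\begin{enumerate}[label=(2-\alph*)]
\item Check (T1).
\item Check that the order-$\omega$ relaxation of every P0$(\ell)$ is infeasible.
\item Answer ``admissible'' if both checks succeed, and ``unsure'' if not.
\end{enumerate}
\noindent\rule[0.5ex]{\linewidth}{1.5pt}

\subsection{Computational Complexity}
The complexity proof in \cite{WSL} rests on a cost model, which we state explicitly.

\begin{assu}\label{assu:cost}
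The order $\omega$ is fixed, and $T$ is polynomially bounded in the size of the instance. A second-order cone or semi-definite feasibility check is charged a time polynomial in its dimensions.
\end{assu}

\begin{thm}\label{thm:method}
Under Assumption \ref{assu:S}, every answer ``admissible'' of the method is correct. If Assumption \ref{assu:cost} also holds, the method runs in polynomial time. Both statements remain true when Step 1 checks only the systems P1 with $m=n$.
\end{thm}

\begin{rem}
Like \cite[Theorem 5]{WSL}, this is not a bound on bit complexity. Exact semi-definite feasibility is not known to be decidable in polynomial time on a Turing machine; see \cite{GPS}. Theorem \ref{thm:main} depends on neither assumption.
\end{rem}

\section{Conclusions}
The admissibility framework of \cite{WSL} is correct because its infeasibility checks prevent the smallest constraint margin from vanishing along a trajectory. Convexity, connectedness and compactness play no part in this. They enter when one also wants a unique and continuous load-flow solution for every injection in the uncertainty set. For the concrete method, $4N$ convex checks per trial value of $\lambda$ are enough to certify non-singularity.

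\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorems \ref{thm:control} and \ref{thm:main}}
\begin{proof}
Let $\bv:[0,1]\to\bF^{-1}(\cS)$ be continuous with $\bv(0)\in\cV$. The function $t\mapsto g(\bv(t))$ is continuous, as a minimum of finitely many continuous functions. It is positive at $t=0$ and, by hypothesis, never zero. By the intermediate value theorem it is positive on $[0,1]$, so the path lies in $\cV$. This proves Theorem \ref{thm:control}.

For Theorem \ref{thm:main}, take $\cS=\Su$. A point $\bv$ with $g(\bv)=0$ and $\bF(\bv)\in\cS$ would solve P0$(\ell)$ for any index $\ell$ attaining the minimum in \eqref{eqn:g}. Hence (T3) is the hypothesis of Theorem \ref{thm:control}. By (T1), every path in Definition \ref{defn:adm} starts in $\cV$, so it stays in $\cV$. This set is secured and non-singular by Step 1.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unique}}
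\begin{proof}
Expanding $\bF$ gives
\[
\bF(\mathbf{c}\pm\bh)=\bF(\mathbf{c})\pm\JF(\mathbf{c})\bh+\mathrm{diag}(\bh)\overline{\YL\bh}.
\]
Take $\mathbf{c}=(\bv+\bv')/2$ and $\bh=(\bv-\bv')/2$, and subtract:
\[
\bF(\bv)-\bF(\bv')=\JF(\mathbf{c})(\bv-\bv').
\]
If $\bv,\bv'$ belong to a convex and non-singular set, then $\JF(\mathbf{c})$ is invertible. Thus $\bF(\bv)=\bF(\bv')$ forces $\bv=\bv'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}
\begin{proof}
The set $\cV$ is non-empty and bounded, so $\mathrm{cl}(\cV)$ and $\partial\cV$ are non-empty and compact. Define the distances
\begin{align*}
d(\bs)&\triangleq\min_{\bv\in\mathrm{cl}(\cV)}\|\bF(\bv)-\bs\|_2,\\
b(\bs)&\triangleq\min_{\bv\in\partial\cV}\|\bF(\bv)-\bs\|_2.
\end{align*}
Both are $1$-Lipschitz, and $b>0$ on $\cS$ by condition 4.

Let $\bv$ attain $d(\bs)$. If $\bv\in\partial\cV$, then $d(\bs)=b(\bs)$. Otherwise $\bv$ lies in the open set $\cV$, so the gradient of the squared residual vanishes. In real coordinates, this reads $\JF(\bv)^T(\bF(\bv)-\bs)=\mathbf{0}$, and non-singularity gives $d(\bs)=0$.

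Thus $d/b$ is a continuous map from $\cS$ to $\{0,1\}$. It is zero somewhere by condition 3, hence everywhere by condition 2. Every $\bs\in\cS$ therefore has a preimage in $\mathrm{cl}(\cV)$, and condition 4 places that preimage in $\cV$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:lift}}
\begin{proof}
We apply Theorem \ref{thm:exist} with $\cS=\Su$. The set $\cV$ is open and non-singular, and it is bounded by \eqref{eqn:s2}. Condition 2 is (T2), and condition 3 follows from (T1) and (I2). Since $g$ is continuous, it vanishes on $\partial\cV$, so (T3) gives condition 4. Hence each $\bs\in\cS$ has a solution in $\cV$. It is unique by Theorem \ref{thm:unique}, applied to $\tilde{\cV}\supseteq\cV$.

Next, the set $\mathcal{K}\triangleq\{\bv:g(\bv)\geq0,~\bF(\bv)\in\cS\}$ is closed and bounded, and it equals $\cV\cap\bF^{-1}(\cS)$ by (T3). So $\bF:\mathcal{K}\to\cS$ is a continuous bijection from a compact set, and its inverse $\bG$ is continuous.

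Last, let $\bs(t)$ be a continuous path in $\cS$ starting at $\bF(\vin)$. Then $\bG(\bs(t))$ is a continuous voltage path that starts at $\vin$ and has image $\bs(t)$. Any other such path stays in $\cV$ by Theorem \ref{thm:main}, and therefore equals $\bG(\bs(t))$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ns}}
\begin{proof}
Suppose that $\JF(\bv)\bh=\mathbf{0}$ with $\bh\neq\mathbf{0}$. Put $\mathbf{u}=\YL\bh\neq\mathbf{0}$, and choose $m$ with $|u_m|$ largest. Since $\bh=\YL^{-1}\mathbf{u}$, we have $|h_m|\leq r_m|u_m|$. Row $m$ of \eqref{eqn:J} now gives
\[
|v_m||u_m|=|i_m||h_m|\leq r_m|i_m||u_m|.
\]
Hence $|v_m|\leq r_m|i_m|$, and \eqref{eqn:dom} fails.

If this singular state lies in $\tilde{\cV}$, choose signs $\psi,\phi$ that make $\psi\,\mathrm{Re}(i_m)$ and $\phi\,\mathrm{Im}(i_m)$ non-negative. The sum of these two numbers is at least $|i_m|$, so $\bv$ solves P1$(m,m,\psi,\phi)$.
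\end{proof}

\subsection{Proof of Theorem \ref{thm:method}}
\begin{proof}
Suppose that the method answers ``admissible''. Then $\tilde{\cV}$ is non-singular by Proposition \ref{prop:ns}, and (T1) holds. At a solution $\mathbf{x}$ of P0$(\ell)$, all matrices in \eqref{eqn:blocks} would be positive semi-definite, so $y_{\boldsymbol\alpha}=\mathbf{x}^{\boldsymbol\alpha}$ would solve the relaxation. Thus (T3) holds, and Theorem \ref{thm:main} applies.

For the cost, the method inverts $\YL$, evaluates $L=3N+2|\cE|$ quadratics at $\vin$, and forms and checks
\begin{itemize}
\item At most $4N^2T$ second-order cone systems ($4NT$ if only $m=n$ is used), each with $2N$ variables and $|\cE|+N+3$ constraints;
\item At most $L$ semi-definite systems, each with at most $\binom{2N+2\omega}{2\omega}$ variables and at most $L+Q+1+2N$ blocks, of order at most $\binom{2N+\omega}{\omega}$.
\end{itemize}
Under Assumption \ref{assu:cost}, all these numbers are polynomially bounded, and so is the total time.
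\end{proof}

\end{document}
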